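# Regularized Dual Averaging with Optimal Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao's regularized dual averaging (RDA) method produces sparse iterates, but it stores a dense average of subgradients. We show that its regret bound survives when this average is made as sparse as a worst-case solution. The result covers regularizers that consist of λ times the ℓ₁, group or nuclear norm plus a convex term, provided that this term and the auxiliary function are invariant under sign changes or rotations of each block.

For subgradients of Euclidean norm at most L, our deterministic method stores fewer than L²/λ² nonzero entries, groups or singular triples, for every dimension and horizon. This budget cannot be lowered by one. For stochastic learning in the Euclidean norm, a randomized variant attains the rate O(1/√t), and O(1/t) under strong convexity, with storage that is also independent of the noise. For m×n matrices it keeps O((m+n)M²/λ²) numbers, where M bounds the expected subgradient. We prove that every algorithm needs this order of bits in the worst case.

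## 1 Introduction

Sparsity and low rank are often sought because a dense model is too large to keep. The RDA method of Xiao [1] obtains such structure by using the entire regularizer in every update. Its internal state has no such structure. For a matrix variable, the average subgradient occupies mn numbers even when every iterate has rank one. The averaged iterate in its stochastic guarantee can be dense as well.

The order of the regret bounds in [1] is optimal in the worst case, and the extra logarithm in the strongly convex stochastic rate has since been removed [2, 3]. We strengthen the theorems of [1] in a different respect: the bounds hold with a state and an output that are themselves sparse or of low rank. We need no smoothness, eigengap or warm start. We first describe the two settings.

### 1.1 Regularized stochastic learning

The first problem is

$$\min_w\ \phi(w)=F(w)+\Psi(w),\qquad F(w)=\mathbf E_z f(w,z),\qquad \Psi(w)=\lambda\|w\|_1+\Psi_0(w),\tag{1}$$

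where f is convex in w and λ ≥ 0.

The variable w is a list of N blocks, each an m×n matrix with m ≤ n. Let $s_1(w)\ge\dots\ge s_d(w)$ be the d = Nm singular values of all the blocks, and put $s_i(w)=0$ for i > d. We write $\|w\|_q$ for their $\ell_q$ norm, and call the number of nonzero ones the *rank* of w. Thus $\|\cdot\|_2$ is the Euclidean norm, and a point of rank r can be stored in O(rn) numbers. The main cases are:

- *ℓ₁-regularization:* m = n = 1. The rank counts nonzero entries.
- *Group regularization:* m = 1. The rank counts nonzero groups.
- *Nuclear norm regularization:* N = 1. The rank is the matrix rank.

A function is *invariant* if it is unchanged when any block is multiplied on either side by an orthogonal matrix. For vectors, this means that it ignores signs.

Fix any norm $\|\cdot\|$, with dual $\|\cdot\|_*$. We assume throughout that $\Psi_0$ and an auxiliary function h are closed, convex, invariant and zero at the origin. Both are then nonnegative. The function $\Psi_0$ has strong convexity modulus σ ≥ 0 for $\|\cdot\|$, and h is finite and 1-strongly convex on dom Ψ. These assumptions include the ℓ₁, ℓ₂² and mixed examples of [1], but not its Kullback–Leibler example.

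### 1.2 Regularized online optimization

In the second problem, a convex loss $f_t$ is revealed after the decision $w_t$ has been made, and may depend on it. The regret against u is

$$R_t(u)=\sum_{\tau=1}^t\big(f_\tau(w_\tau)+\Psi(w_\tau)-f_\tau(u)-\Psi(u)\big).$$

Suppose that the subgradients satisfy $\|g_\tau\|_*\le L$ and that $h(u)\le D^2$. For nondecreasing parameters with $\beta_0=\beta_1>0$, Theorem 1 of [1] bounds the regret of RDA by

$$\Delta_t=\beta_tD^2+\frac{L^2}{2}\sum_{\tau=0}^{t-1}\frac1{\sigma\tau+\beta_\tau}.\tag{2}$$

In both settings, *storage* means the numbers carried from one sample to the next. Subproblems are solved exactly, as in [1], and so are truncated singular value decompositions (SVDs). Appendix A shows that the stored state may be rounded.

## 2 Compressed dual averaging method

Let $S_\delta$ be the soft-thresholding map, which replaces every singular value s by $(s-\delta)_+$. It satisfies

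$$S_bS_\delta=S_{b+\delta},\qquad \|y-S_\delta y\|_\infty\le\delta.\tag{3}$$

RDA applies a threshold of about λt to the sum of the subgradients whenever it forms an iterate. We treat this threshold as a budget. In each round, just enough of it is spent on the stored sum to bring its rank below k. The remainder $b_t$ is applied when the iterate is formed.

**Algorithm 1** (compressed RDA)

**Input:** an integer k ≥ 1; weights $a_t>0$ with partial sums $A_t$; a nonnegative nondecreasing sequence $\beta_t$ with $\sigma A_1+\beta_1>0$.

**Initialize:** $x_0=0$ and $b_0=0$.

**For** t = 1, 2, …

1. Set $c_t=b_{t-1}+a_t\lambda$ and compute
$$w_t=\arg\min_w\{-\langle x_{t-1},w\rangle+c_t\|w\|_1+A_t\Psi_0(w)+\beta_th(w)\}.$$
2. Obtain a subgradient $g_t$ at $w_t$, and set $y_t=x_{t-1}-a_tg_t$.
3. Compress:
$$\delta_t=s_k(y_t),\qquad x_t=S_{\delta_t}y_t,\qquad b_t=(c_t-\delta_t)_+.$$

If k > d, then $\delta_t=0$ and we recover RDA, with the weights on Ψ and h advanced by one round. The steps are simple in common cases.

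- *Mixed regularization.* If $\Psi_0=\frac\sigma2\|\cdot\|_2^2$ and $h=\frac12\|\cdot\|_2^2$, then $w_t=S_{c_t}x_{t-1}/(\sigma A_t+\beta_t)$.
- *Vectors and groups.* Step 3 is one scan for the k largest entries or groups.
- *Rank-one subgradients.* These arise in multiclass classification and matrix completion. Step 3 is a rank-one update of a thin SVD with fewer than k terms.

## 3 Regret bounds and convergence rates

We measure a subgradient in two ways:

$$\nu_k(g)=\frac1k\sum_{i=1}^k s_i(g),\qquad \|g\|_{*,k}=\sup\{\langle g,v\rangle:\ \|v\|\le1,\ \operatorname{rank}v\le2k\}.$$

They satisfy $\nu_k(g)\le k^{-1/q}\|g\|_q$ for 1 ≤ q < ∞, and $\|g\|_{*,k}\le\|g\|_*$. All proofs are in the appendices.

**Theorem 1.** *Under the assumptions of Section 1.1, for any sequence $g_t$, the points $x_t$ and $w_t$ of Algorithm 1 have rank at most k−1. For every t ≥ 1 and u ∈ dom Ψ,*

$$\sum_{\tau=1}^t a_\tau\big(\langle g_\tau,w_\tau-u\rangle+\Psi(w_\tau)-\Psi(u)\big)\le\beta_th(u)+\frac12\sum_{\tau=1}^t\frac{a_\tau^2\|g_\tau\|_{*,k}^2}{\sigma A_\tau+\beta_\tau}+\Gamma_t\|u\|_1,\tag{4}$$

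*where*

$$\Gamma_t=\max_{0\le j\le t}\ \sum_{\tau=1}^j a_\tau\big(\nu_k(g_\tau)-\lambda\big).$$

*In particular, let $a_\tau=1$, λ > 0 and 1 ≤ q < ∞. Suppose that $g_\tau\in\partial f_\tau(w_\tau)$, $\|g_\tau\|_{*,k}\le L$ and $\|g_\tau\|_q\le L_q$. If $k\ge(L_q/\lambda)^q$, then for every u with $h(u)\le D^2$,*

$$R_t(u)\le\beta_tD^2+\frac{L^2}2\sum_{\tau=1}^t\frac1{\sigma\tau+\beta_\tau}.\tag{5}$$

The right side of (5) is at most $\Delta_t$, so compression costs nothing in the bound. Here are some consequences.

- *Convex case.* The choice $\beta_t=(L/D)\sqrt t$ gives $R_t(u)\le2LD\sqrt t$.
- *Strongly convex case.* The choice $\beta_t=0$ gives $R_t(u)\le L^2(1+\ln t)/(2\sigma)$.
- *Storage.* Rank $\lceil L_2^2/\lambda^2\rceil-1$ suffices. For rank-one subgradients we can take q = 1, and the rank drops to $\lceil L_2/\lambda\rceil-1$.
- *Smaller gradient bound.* In the Euclidean norm, L only has to bound the ℓ₂ norm of the 2k leading singular values.
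- *Smaller budgets.* For any k and any λ ≥ 0, (5) holds after adding
$$t\,(L_2/\sqrt k-\lambda)_+\|u\|_1.\tag{6}$$

For problem (1), we return $\hat w_t$, which equals $w_\tau$ with probability $a_\tau/A_t$, independently of the data. To maintain it, replace the saved point by $w_t$ with probability $a_t/A_t$ in round t. This output has rank below k.

**Theorem 2.** *Let λ > 0, and let $w^\star$ solve (1) with $h(w^\star)\le D^2$. Suppose that, conditionally on the past,*

$$\mathbf E\,g_\tau\in\partial F(w_\tau),\qquad \mathbf E\|g_\tau\|_{*,k}^2\le L^2,\qquad \mathbf E\,\nu_k(g_\tau)^2\le\lambda^2/4.$$

*(a) With $a_\tau=1$ and $\beta_\tau=(L/D)\sqrt\tau$,*

$$\mathbf E\phi(\hat w_t)-\phi(w^\star)\le\frac{2LD}{\sqrt t}+\frac{2\lambda\|w^\star\|_1(1+\ln t)}t.$$

*(b) With σ > 0, $a_\tau=\tau$ and $\beta_\tau=0$,*

$$\mathbf E\phi(\hat w_t)-\phi(w^\star)\le\frac{2L^2}{\sigma(t+1)}+\frac{8\lambda\|w^\star\|_1}{t+1}.$$

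*If the third hypothesis is replaced by $\nu_k(g_\tau)\le\lambda$ almost surely, both bounds hold without their last terms.*

The third hypothesis follows from $\mathbf E\|g_\tau\|_q^2\le L_q^2$ when $k\ge(2L_q/\lambda)^q$.

The last terms are controlled as follows. If F has a subgradient at 0 of dual norm at most M, then $F(0)-F(w^\star)\le M\|w^\star\|$. Also $\Psi_0\ge\frac\sigma2\|\cdot\|^2$ and $h\ge\frac12\|\cdot\|^2$ on dom Ψ. Hence

$$\big(\phi(0)-\phi(w^\star)\big)+\lambda\|w^\star\|_1\le M\|w^\star\|-\frac\sigma2\|w^\star\|^2\le\min\Big\{\sqrt2MD,\ \frac{M^2}{2\sigma}\Big\}.\tag{7}$$

Under the assumption $\mathbf E\|g\|_*^2\le L^2$ of [1], we may take M = L. The rates are then $O(LD/\sqrt t)$ and $O(L^2/(\sigma t))$.

The rank in Theorem 2 grows with the noise, although the solution of (1) depends only on F. The next theorem removes this dependence. It feeds Algorithm 1 with unbiased estimates of minibatch subgradients, each accumulated in a fresh linear sketch. These estimates can have a very large Euclidean error. They suffice because Theorem 2 involves only their leading singular values.

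**Theorem 3.** *Let $\|\cdot\|=\|\cdot\|_2$, and let $w^\star$ solve (1) with $h(w^\star)\le D^2$. Suppose that at every w ∈ dom Ψ the sampled subgradient satisfies*

$$\mathbf E\|g\|_2^2\le L^2,\qquad\|\mathbf Eg\|_2\le M,$$

*where 0 < λ < M ≤ L. There is a one-pass method, given these parameters, that stores*

$$O\big((n+\ln N)\,M^2/\lambda^2\big)$$

*numbers, including its random seed. After any number t ≥ 1 of samples, it returns a point $\hat w$ of rank below $25M^2/\lambda^2$ with*

$$\mathbf E\phi(\hat w)-\phi(w^\star)\le\frac{19LD}{\sqrt t}.$$

*If σ > 0, a second choice of parameters gives the bound $40L^2/(\sigma t)$ with the same storage and rank.*

If M ≤ λ, then w = 0 is optimal. The sketch adds arithmetic, and we claim no improvement in running time for Theorem 3. Two applications follow.

- *Matrix completion.* Sample a uniformly random entry, and apply a convex 1-Lipschitz loss to it. Then L = 1 and $M=1/\sqrt{mn}$, so the nontrivial penalties have the form $\lambda=\kappa/\sqrt{mn}$ with κ < 1. Theorem 3 solves the convex problem to any expected accuracy with $O(n/\kappa^2)$ numbers.
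- *Norm constraints.* Suppose that $w^\star$ minimizes F over $\|w\|_1\le\rho$, with a Lagrange multiplier of at least 2λ > 0. Then $\|w^\star\|_1=\rho$, and $F(w)-F(w^\star)\ge2\lambda(\rho-\|w\|_1)$ on the ball. Let $\Psi_0$ be the indicator of the ball. Then $\phi(w)-\phi(w^\star)\ge\frac12(F(w)-F(w^\star))$. So Theorems 2 and 3 apply to the constrained problem with their error bounds doubled.

## 4 Lower bounds on storage

A *B-bit algorithm* carries B bits between samples. Its decisions and its output lie in dom Ψ. They are functions of those bits, the time, and a random string that is independent of the data and stored for free. The algorithm may inspect each loss completely when it updates its state.

**Theorem 4.** *Let $\Psi_0$ be the indicator of $\{\|w\|_2\le1\}$.*

*(a) Let λ > 0, 1 ≤ q < ∞, 1 ≤ k ≤ d and $k<(L_q/\lambda)^q$. There is a linear loss with $\|g\|_q=L_q$ for which every feasible point of rank at most k−1 is suboptimal by at least*

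$$(L_qk^{-1/q}-\lambda)(\sqrt k-\sqrt{k-1})>0.$$

*(b) Let 1 ≤ j ≤ d be an integer, and suppose that*

$$B\le\frac j{32}\max\{n,\ \ln(1+\lfloor d/j\rfloor)\}.$$

*For every B-bit algorithm and every t, there is a point u with $\|u\|_2=1$ and $\|u\|_1\le\sqrt j$ such that the constant loss $f(w)=-L\langle u,w\rangle$ gives*

$$\mathbf ER_t(u)\ge t\,(3L/4-\lambda\sqrt j).$$

*Likewise, for some such u, the output after t samples has expected error at least $3L/4-\lambda\sqrt j$.*

Part (a) shows that the rank threshold in Theorem 1 is exact, whenever it fits in the dimension. Iterates of smaller rank suffer linear regret.

In part (b), take $j=\lfloor L^2/(4\lambda^2)\rfloor$ and assume 1 ≤ j ≤ d. Average regret below L/4 then requires $\Omega(nL^2/\lambda^2)$ bits for matrices, and $\Omega(j\ln(1+d/j))$ bits for vectors. These instances have no noise, so M = L. Thus the storage in Theorem 1 (for q = 2) and in Theorem 3 is optimal up to constants and word length. For Theorem 3 with many blocks, there is also the difference between ln N and ln(1+d/j). Other values of j show that the term (6) is necessary, up to constant factors in L and in the storage.

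## 5 Related work

The closest optimization methods are RDA and the forward-backward method FOBOS [4], which is related to truncated gradient [5]. For $\Psi_0=0$ and a constant stepsize 1/β, FOBOS reads

$$\beta w_{t+1}=S_\lambda(\beta w_t-g_t).$$

This is our recursion for $x_t$ with $\delta_t=\lambda$, whereas RDA has $\delta_t=0$. McMahan [6] explained the difference between these two choices as a linearization of past regularization terms. Siegel and Xu [7] analyzed methods between them, and [8] gives a related unification. The freedom to apply part of the threshold early comes from this line of work.

Neither extreme has bounded storage. For $g_t=-2\lambda e_t$, the state of RDA has t nonzero entries. For FOBOS, present $g=-2\lambda e_i$ for $2^{j-i}$ rounds, successively for i = 1, …, j. After $2^j-1$ rounds, all j coordinates of βw equal λ. On both sequences, Algorithm 1 with k = 2 satisfies (5) while keeping one nonzero entry.

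Subtracting the k-th largest magnitude is the rule of Misra and Gries [9]. Its matrix versions are Frequent Directions [10] and co-occurring directions [11], and Lemma 2 below adapts their counting argument. The error of these summaries grows linearly in t at fixed size, so treating it as gradient error would give a linear regret bound. Our contribution is that the regularizer absorbs this error exactly. The sketch in Theorem 3 uses random signs of limited independence, as in [12, 13]. The linear weights in Theorem 2(b) follow [3].

Steinhardt and Duchi [14] combined ℓ₁-RDA with a count sketch for sparse linear regression under statistical assumptions. Tai et al. [15] sketch linear classifiers, with a size that depends on the target accuracy.

For matrices, the storage of the stochastic proximal method in [16] depends on the rank that its iterates happen to have. In online conditional gradient methods [17], the rank can grow at every step. The storage-optimal method of [18] treats smooth functions of linear measurements and stores the measurement vector. Garber [19] and Garber and Kaplan [20] prove convergence with low-rank projections, given a complementarity condition and a warm start. Their rank can be that of the particular solution, which may be smaller than our worst-case budget. Last-iterate bounds for proximal methods, such as [21], avoid averaging but address accuracy rather than storage.

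We know of no earlier global guarantee for general convex losses that attains these rates with a stored rank independent of both dimension and horizon.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let H be proper, closed, strongly convex and invariant, and let b ≥ 0. The functions*

$$\langle y,w\rangle-b\|w\|_1-H(w)\qquad\text{and}\qquad\langle S_by,w\rangle-H(w)$$

*have the same maximum and the same maximizer. The maximizer has rank at most that of $S_by$.*

*Proof.* Put $z=S_by$. By (3) and the duality of $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the first function is at most the second. Let v be the unique maximizer of the second. It suffices to prove equality at v and to bound the rank of v.

By invariance, assume that each block of y is diagonal and nonnegative. Then so is each block of z. By uniqueness, every change of row and column signs that fixes z also fixes v.

Negating row i and column i of a block fixes z, so v is diagonal. If $z_{ii}=0$, negating row i alone fixes z, so $v_{ii}=0$. If $z_{ii}>0$, then $v_{ii}\ge0$, since otherwise negating that row of v would increase the objective.

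Thus v is nonnegative and supported where z is positive. There y−z equals b, so $\langle y-z,v\rangle=b\|v\|_1$. ∎

**Lemma 2.** *For every t, $\sum_{\tau\le t}\delta_\tau\le\sum_{\tau\le t}a_\tau\nu_k(g_\tau)$.*

*Proof.* The function $k\nu_k$ is the Ky Fan norm of the block-diagonal matrix formed from the blocks. It is at most $\|\cdot\|_1$. Since $\delta_\tau=s_k(y_\tau)$,

$$\|x_\tau\|_1=k\nu_k(y_\tau)-k\delta_\tau\le\|x_{\tau-1}\|_1+ka_\tau\nu_k(g_\tau)-k\delta_\tau.$$

Sum over τ and use $x_0=0$. ∎

*Proof of Theorem 1.* Step 3 gives rank $x_t\le k-1$, and Lemma 1 gives the same for $w_t$. Define

$$H_t=A_t\Psi_0+\beta_th,\qquad \mu_t=\sigma A_t+\beta_t,$$

$$P_t=\max_w\{\langle x_t,w\rangle-b_t\|w\|_1-H_t(w)\},\qquad P_0=0.$$

*Upper bound on $P_t$.* Let $v_t$ attain $P_t$. By Lemma 1, its rank is at most k−1. By (3), $S_{b_t}x_t=S_{b_t+\delta_t}y_t$. Applying Lemma 1 to both pairs $(x_t,b_t)$ and $(y_t,b_t+\delta_t)$ gives

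$$P_t=\langle y_t,v_t\rangle-(b_t+\delta_t)\|v_t\|_1-H_t(v_t).$$

Let $Q_t(w)=\langle x_{t-1},w\rangle-c_t\|w\|_1-H_t(w)$. This function is $\mu_t$-strongly concave and is maximized at $w_t$. Since $b_t+\delta_t\ge c_t$,

$$\begin{aligned}
P_t&\le Q_t(v_t)-a_t\langle g_t,v_t\rangle\\
&\le Q_t(w_t)-a_t\langle g_t,w_t\rangle+a_t\langle g_t,w_t-v_t\rangle-\frac{\mu_t}2\|w_t-v_t\|^2\\
&\le Q_t(w_t)-a_t\langle g_t,w_t\rangle+\frac{a_t^2\|g_t\|_{*,k}^2}{2\mu_t}.
\end{aligned}$$

The last step uses rank$(w_t-v_t)\le2k$.

Because $c_t=b_{t-1}+a_t\lambda$, h ≥ 0 and $\beta_t$ is nondecreasing, we have $Q_t(w_t)\le P_{t-1}-a_t\Psi(w_t)$. This also holds for t = 1. Summing gives

$$\sum_{\tau\le t}a_\tau\big(\langle g_\tau,w_\tau\rangle+\Psi(w_\tau)\big)\le-P_t+\sum_{\tau\le t}\frac{a_\tau^2\|g_\tau\|_{*,k}^2}{2\mu_\tau}.\tag{8}$$

*Lower bound on $P_t$.* Let $O_t=\sum_{\tau\le t}(\delta_\tau-c_\tau)_+$ be the total overspending. The recursion for $b_t$ gives

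$$b_t+\sum_{\tau\le t}\delta_\tau=\lambda A_t+O_t.$$

If $O_t>0$, let j ≤ t be the last round in which it increased. Then $b_j=0$, and Lemma 2 gives

$$O_t=\sum_{\tau\le j}\delta_\tau-\lambda A_j\le\Gamma_t.$$

The inequality $O_t\le\Gamma_t$ also holds if $O_t=0$.

By (3), $\|x_t+\sum_{\tau\le t}a_\tau g_\tau\|_\infty\le\sum_{\tau\le t}\delta_\tau$. Evaluating the objective that defines $P_t$ at u therefore gives

$$P_t\ge-\sum_{\tau\le t}a_\tau\langle g_\tau,u\rangle-A_t\Psi(u)-\beta_th(u)-\Gamma_t\|u\|_1.$$

Together with (8), this proves (4). Under the hypotheses of (5), we have $\nu_k(g_\tau)\le\lambda$, so $\Gamma_t=0$. Convexity of the losses completes the proof. ∎

*Rounding.* After each round τ, suppose that $x_\tau$ is replaced by a point of rank below k within $\|\cdot\|_\infty$-distance $\epsilon_\tau$. Suppose also that $b_\tau$ is increased by an amount in $[\epsilon_\tau,2\epsilon_\tau]$.

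The function $\langle x_\tau,w\rangle-b_\tau\|w\|_1$ then decreases by between 0 and $3\epsilon_\tau\|w\|_1$. Hence (8) remains valid. The norm $\|x_\tau\|_1$ grows by at most $2k\epsilon_\tau$, so the bound of Lemma 2 grows by at most $2\sum_\tau\epsilon_\tau$. Thus (4) holds with the extra term $5\|u\|_1\sum_\tau\epsilon_\tau$. For $\epsilon_\tau=\lambda/\tau^2$, this is at most $9\lambda\|u\|_1$.

## Appendix B. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Define

$$\xi_\tau=a_\tau\big(\nu_k(g_\tau)-\mathbf E[\nu_k(g_\tau)\mid\text{past}]\big),\qquad X_j=\sum_{\tau\le j}\xi_\tau,\qquad Y_j=\sum_{\tau\le j}\frac{\xi_\tau}{\sqrt{A_\tau}}.$$

Summation by parts gives $|X_j|\le2\sqrt{A_j}\max_{i\le j}|Y_i|$. The conditional mean of $\nu_k(g_\tau)$ is at most λ/2. So for 1 ≤ j ≤ t,

$$\sum_{\tau\le j}a_\tau(\nu_k(g_\tau)-\lambda)\le X_j-\frac{\lambda A_j}2\le\frac{X_j^2}{2\lambda A_j}\le\frac2\lambda\max_{i\le t}Y_i^2.$$

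The sequence $Y_j$ is a martingale, and $\mathbf E\xi_\tau^2\le a_\tau^2\lambda^2/4$. Doob's inequality $\mathbf E\max_{i\le t}Y_i^2\le4\mathbf EY_t^2$ yields

$$\mathbf E\Gamma_t\le2\lambda\sum_{\tau\le t}a_\tau^2/A_\tau.$$

Now take expectations in (4) with $u=w^\star$, and use $\mathbf E[g_\tau\mid\text{past}]\in\partial F(w_\tau)$:

$$A_t\big(\mathbf E\phi(\hat w_t)-\phi(w^\star)\big)\le\beta_tD^2+\frac{L^2}2\sum_{\tau\le t}\frac{a_\tau^2}{\sigma A_\tau+\beta_\tau}+2\lambda\|w^\star\|_1\sum_{\tau\le t}\frac{a_\tau^2}{A_\tau}.$$

For (a), use $\sum_{\tau\le t}\tau^{-1/2}\le2\sqrt t$ and $\sum_{\tau\le t}\tau^{-1}\le1+\ln t$. For (b), use $A_t=t(t+1)/2$ and $a_\tau^2/A_\tau\le2$. If $\nu_k(g_\tau)\le\lambda$ almost surely, then $\Gamma_t=0$ and the last term is absent. ∎

For Theorem 3, let p be the least even integer with $p\ge\ln N+(m+n)\ln9$. Let $Z_1,\dots,Z_J$ have the shape of w, with entries that are uniform signs, jointly 2p-wise independent. Such signs are generated by a random polynomial of degree below 2p over a field of characteristic two with at least JNmn elements. The seed is thus 2p words of O(log(JNmn)) bits.

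**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, for J ≥ p and any fixed G, the estimate $\hat G=J^{-1}\sum_{i\le J}\langle Z_i,G\rangle Z_i$ satisfies*

$$\mathbf E\hat G=G,\qquad\mathbf E\|\hat G-G\|_\infty^2\le C_0\frac pJ\|G\|_2^2.$$

*Proof.* Pairwise independence gives the first claim.

Take 1/4-nets of the unit spheres of $\mathbb R^m$ and $\mathbb R^n$, of sizes at most $9^m$ and $9^n$. Let $\mathcal V$ consist of their outer products, placed in any one block. Then $|\mathcal V|\le e^p$, and $\|X\|_\infty\le2\max_{V\in\mathcal V}\langle X,V\rangle$ for every X.

For $V\in\mathcal V$, the variable $\langle\hat G-G,V\rangle$ is the centered mean of the J products $\langle Z_i,G\rangle\langle Z_i,V\rangle$. Its p-th power has degree at most 2p in the signs. We may therefore compute its p-th moment as if all signs were independent.

In that case the products are independent. Each is a product of two subgaussian variables, and has subexponential norm $O(\|G\|_2)$. Bernstein's inequality implies that a mean of J independent centered variables of subexponential norm at most K has $L^p$ norm $O(K(\sqrt{p/J}+p/J))$ [22, Lemma 2.7.7 and Theorem 2.8.1]. Since J ≥ p,

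$$\big(\mathbf E\|\hat G-G\|_\infty^2\big)^{1/2}\le2\Big(\sum_{V\in\mathcal V}\mathbf E\langle\hat G-G,V\rangle^p\Big)^{1/p}=O\big(\sqrt{p/J}\,\|G\|_2\big).\qquad∎$$

*Proof of Theorem 3.* Set

$$k=\lceil25M^2/\lambda^2\rceil,\qquad \ell=\lceil L^2/M^2\rceil,\qquad J=\lceil2C_0pk\rceil.$$

In each round of Algorithm 1, hold $w_\tau$ fixed for ℓ samples, and let G be the mean of their subgradients. Draw a fresh seed and accumulate only the J numbers $\langle Z_i,G\rangle$. Then use $g_\tau=\hat G$. Any entry of $\hat G$ can be recomputed from the sketch and the seed, so $\hat G$ is not stored. The state consists of three points of rank below k, the sketch, the seed and O(1) scalars. This is O(pk) numbers.

Condition on the earlier rounds. Then $\mathbf EG\in\partial F(w_\tau)$ and

$$\mathbf E\|G\|_2^2\le M^2+L^2/\ell\le2M^2.$$

The new seed is independent of G. By Lemma 3, $\hat G$ is unbiased and $\mathbf E\|\hat G-G\|_\infty^2\le M^2/k$. Moreover,

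$$\nu_k(\hat G)\le\frac{\|G\|_2}{\sqrt k}+\|\hat G-G\|_\infty,\qquad\|\hat G\|_{*,k}\le\|G\|_2+\sqrt{2k}\,\|\hat G-G\|_\infty.$$

The root mean squares of these two quantities are at most $(\sqrt2+1)M/\sqrt k\le\lambda/2$ and $2\sqrt2M$, respectively. So Theorem 2 applies with $2\sqrt2M$ in place of L, and with $T=\lfloor t/\ell\rfloor$ rounds.

Suppose that T ≥ 1. Since $\ell\le2L^2/M^2$, we have $T\ge tM^2/(4L^2)$ and $T+1\ge tM^2/(2L^2)$. By (7) and $1+\ln T\le1.22\sqrt T$, part (a) bounds the error by

$$\frac{(4\sqrt2+2.44\sqrt2)MD}{\sqrt T}\le\frac{19LD}{\sqrt t}.$$

Part (b) and (7) bound it by $20M^2/(\sigma(T+1))\le40L^2/(\sigma t)$.

If T = 0, return 0. Then $M<L/\sqrt t$, and (7) gives both bounds. ∎

## Appendix C. Proof of Theorem 4

(a) Let U have k singular values equal to one and the rest zero. Take $g=-L_qk^{-1/q}U$, and put $\eta=L_qk^{-1/q}-\lambda>0$. Then $\phi(U/\sqrt k)=-\eta\sqrt k$. A feasible w of rank at most k−1 has $\phi(w)\ge-\eta\|w\|_1\ge-\eta\sqrt{k-1}$.

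(b) Put $r=\lfloor d/j\rfloor$ and $K=j\max\{n,\ln(1+r)\}$. We construct a random u of rank at most j, with $\|u\|_2=1$, such that

$$\mathbf E\exp(\theta\langle u,w\rangle)\le\exp\big(\theta^2/(2K)\big)\quad\text{for all real }\theta\text{ and }\|w\|_2\le1.\tag{9}$$

If K = jn, fill j of the d rows with independent signs divided by $\sqrt{jn}$. Then (9) follows from $\cosh z\le e^{z^2/2}$.

Otherwise, form j disjoint groups of r diagonal positions. Independently in each group, put $\pm1/\sqrt j$ at one position, with position and sign uniform. For a given group, let z² be θ²/j times the sum of squares of the entries of w in it. Expanding cosh shows that this group contributes a factor of at most

$$1+\frac1r\sum_{i\ge1}\frac{z^{2i}}{(2i)!}.$$

Put $\Lambda=\ln(1+r)$. For i ≥ 1 we have $\Lambda^i/i!\le e^\Lambda-1=r$ and $(2i)!\ge2^i(i!)^2$. The factor is therefore at most $\exp(z^2/(2\Lambda))$. Multiplying over the groups proves (9).

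Fix the algorithm's random string and a time. Its decision or output then lies in a set of at most $2^B$ feasible points, and this set does not depend on u. By (9) and Jensen's inequality, the expected maximum of $\langle u,w\rangle$ over the set is at most

$$\inf_{\theta>0}\Big(\frac{B\ln2}\theta+\frac\theta{2K}\Big)=\sqrt{\frac{2B\ln2}K}\le\frac14.$$

Since $\|u\|_1\le\sqrt j$, every feasible w satisfies

$$\phi(w)-\phi(u)\ge L-\lambda\sqrt j-L\langle u,w\rangle.$$

Averaged over u and the random string, each decision and the output have excess loss at least $3L/4-\lambda\sqrt j$. For the regret, sum over the t rounds. In either case, some fixed u attains at least the average. ∎
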